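\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}[1]{\overrightarrow{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A sharp step size threshold for\\ Competitive Learning Riemannian Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competitive Learning Riemannian Quantization (CLRQ) summarizes a probability distribution on a manifold by $n$ centers, moving the center nearest to each new observation a fraction $\gamma_k$ of the way towards it. Its convergence analysis has so far been confined to densities on a compact convex ball that also holds the centers. In this paper, we remove the confinement and determine which steps are then admissible. If the curvature is bounded from below and $\gamma_k=c/(k+k_0)$ with $c\le n$, we prove that the distortion converges and that its gradient tends to zero almost surely, for every initialization and every distribution with a second moment. This holds in Alexandrov spaces of any dimension. The constant $n$ is optimal: for every $c>n$, and also for steps of order $k^{-p}$ with $1/2<p<1$, we construct a manifold of bounded geometry and a finite dataset for which all the centers escape to infinity with high probability. When the curvature may grow like the power $2q$ of the distance, the threshold for compactly supported distributions becomes $n/(1+q)$. No such restriction is needed in nonnegative curvature, nor on spaces of covariance matrices.
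\end{abstract}

\section{Introduction}

Directions, shapes, covariance matrices and probability measures are data that live in curved spaces. Many online statistical procedures carry over to these spaces by a simple rule: a convex combination of the current estimate and a new observation is replaced by a point of the geodesic joining them. In a vector space, the resulting sequence cannot leave the convex hull of its starting point and the data. On a manifold, the convex hull of finitely many points may be unbounded, and the stability of such a procedure is a real question.

We study it for optimal quantization, where a distribution $\mu$ is summarized by $n$ centers chosen to make the mean squared distance to the nearest center, or distortion, small. Le Brigant and Puechmorel \cite{LBP} proposed for this purpose the CLRQ algorithm, and used it to analyze air traffic. Their convergence result \cite[Proposition 3]{LBP} states that on a complete manifold with injectivity radius bounded from below, and for steps with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the distortion converges and its gradient tends to zero almost surely. In their setting $\mu$ has a density with compact support in a convex ball. The argument needs the centers to lie in that ball, and rests on a theorem of Bonnabel \cite{Bon} for smooth costs, whereas the distortion is not differentiable where two centers meet.

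In vector spaces, and for compactly supported densities, Pag\`es \cite{Pag} obtained convergence to the critical set on the event that the centers stay apart (see also \cite[Theorem 2.2]{Pat}). Dasgupta, Mahajan and So \cite{DMS} obtained it when critical points do not accumulate at collisions. In curved spaces, most results concern a single center and rely on convexity \cite{Stu,ADPY,OP,BBS}. In the Wasserstein space, Backhoff-Veraguas et al.\ \cite{BFRT} treat one center when the data are bounded and the critical point is unique. The general theory of Riemannian stochastic approximation \cite{Bon,KHMK} assumes that the iterates remain in a compact set, and verifies this on Hadamard manifolds under a coercivity condition. We know of no earlier result that decides what happens to CLRQ without a convexity or compactness assumption.

In this work, we show that the answer depends on the size of the steps, with a sharp transition. Under a lower curvature bound alone, the distortion converges as soon as $\limsup k\gamma_k\le n$ (Theorem \ref{thm:main}). The distribution is arbitrary with a second moment, the initialization is arbitrary, and the space may be singular or infinite-dimensional. The gradient tends to zero if the steps are nonincreasing, or if $\mu$ is a density on a manifold. Above the threshold, the algorithm can diverge on a manifold with bounded curvature and positive injectivity radius, although each step is directed towards one of finitely many fixed points (Theorem \ref{thm:div}). We also locate the threshold under polynomial growth of the curvature, and we recover the result of \cite{LBP} without the injectivity radius assumption (Theorem \ref{thm:manifold}).

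Section \ref{sec:setup} gathers the geometric and probabilistic tools. The convergence results are proved in Section \ref{sec:clrq} and illustrated in Section \ref{sec:ex}. In Section \ref{sec:sharp}, we construct the divergent examples and draw the consequences for the choice of the steps.

\section{Mathematical setup}\label{sec:setup}

\subsection{Notions of comparison geometry}

Unless otherwise stated, $(M,d)$ is a complete separable geodesic space with curvature at least $-\kappa^2$, $\kappa\ge0$, in the sense of Alexandrov \cite{BBI}, and $o\in M$ is a base point. The main example is a complete connected Riemannian manifold with sectional curvature at least $-\kappa^2$. Geodesics are always minimizing and of constant speed.

Two geodesics issued from a point $a$ have a well-defined angle. By a tangent vector at $a$ we mean a nonnegative multiple of the initial direction of a geodesic, and we set $\langle v,v'\rangle=\|v\|\|v'\|\cos\angle(v,v')$. Then
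\begin{equation}\label{cone}
\lim_{\eps\downarrow0}\eps^{-2}d(\exp_a\eps v,\exp_a\eps v')^2=\|v\|^2+\|v'\|^2-2\langle v,v'\rangle .
\end{equation}
By hinge comparison, the endpoints of two geodesics issued from $a$ are at most as far apart as those of two geodesics with the same lengths and angle in the plane of curvature $-\kappa^2$. The Lang--Schroeder inequality (\cite{LS}, see \cite[Proposition 14]{Yok}) states that
\begin{equation}\label{LS}
\sum_{i,j}\langle v_i,v_j\rangle\ge0
\end{equation}
for every finite family of tangent vectors at one point.

We fix a universally measurable choice of a geodesic $[0,1]\to M$ from $a$ to $x$ for each pair $(a,x)$, which exists by von Neumann's selection theorem. Its initial velocity is denoted by $\ve{ax}$. All $\sigma$-fields are completed.

\subsection{Two martingale results}

The Robbins--Siegmund theorem \cite{RS} concerns nonnegative adapted sequences such that
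\[
\E[V_{k+1}\mid\F_k]\le(1+a_k)V_k+b_k-c_k .
\]
It states that almost surely on $\{\sum(a_k+b_k)<\infty\}$, $V_k$ converges and $\sum c_k<\infty$. The Dubins--Savage inequality \cite{DS} states that a square-integrable martingale $Y$ with $Y_0=0$ and predictable quadratic variation $\langle Y\rangle$ satisfies
\begin{equation}\label{DS}
\Pp\big(\exists m:\ Y_m\ge a\langle Y\rangle_m+b\big)\le\frac1{1+ab},\qquad a,b>0 .
\end{equation}

\subsection{Optimal quantization}

Let $\mu$ be a Borel probability measure with $\int d(o,x)^2\mu(dx)<\infty$. We equip $M^n$ with the $\ell^2$ product distance. The distortion of $\alpha=(a_1,\dots,a_n)\in M^n$ is
\[
F(\alpha)=\int\min_i d(x,a_i)^2\,\mu(dx).
\]
Let $C_i=C_i(\alpha)$ be the Voronoi cells, ties being resolved in favor of the smallest index, and set
\[
G^{(i)}(\alpha)^2=\int_{C_i}\int_{C_i}\langle\ve{a_ix},\ve{a_iy}\rangle\,\mu(dx)\mu(dy),
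\qquad G(\alpha)^2=\sum_iG^{(i)}(\alpha)^2 .
\]
These integrals are nonnegative by Lemma \ref{lem:cs} in the Appendix, and clearly $G^2\le F$. On a manifold, $2G$ is the norm of the vector $\big(-2\int_{C_i}\ve{a_ix}\,\mu(dx)\big)_i$, which is the gradient computed in \cite[Proposition 2]{LBP}. Thus $G$ extends $\frac12\|\nabla F\|$ to all configurations and all measures.

\section{Competitive Learning Riemannian Quantization}\label{sec:clrq}

\subsection{Semiconcavity of the distortion function}

In place of smoothness we use a one-sided bound. Versions of it appear in \cite{DMS} for vector spaces and in \cite{BFRT} for Wasserstein barycenters.

\begin{proposition}\label{prop:desc}
For all $\alpha,\alpha'\in M^n$, and whichever geodesics from $a_i$ to $a_i'$ are used,
\begin{align}
F(\alpha')&\le F(\alpha)-2\sum_i\int_{C_i}\langle\ve{a_ia_i'},\ve{a_ix}\rangle\,\mu(dx)+\big(1+\kappa\sqrt{F(\alpha)}\big)d(\alpha,\alpha')^2\label{desc1}\\
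&\le F(\alpha)+2G(\alpha)d(\alpha,\alpha')+\big(1+\kappa\sqrt{F(\alpha)}\big)d(\alpha,\alpha')^2 .\label{desc2}
\end{align}
\end{proposition}

\begin{proof}
We have $F(\alpha')\le\sum_i\int_{C_i(\alpha)}d(x,a_i')^2\mu(dx)$. Lemma \ref{lem:hinge} in the Appendix and the bound $\int_{C_i}d(a_i,x)\mu(dx)\le\sqrt{F(\alpha)}$ give \eqref{desc1}. Lemma \ref{lem:cs}, applied to $\one_{C_i}(X)\ve{a_iX}$ with $X\sim\mu$, gives
\begin{equation}\label{cs}
\Big|\int_{C_i}\langle v,\ve{a_ix}\rangle\,\mu(dx)\Big|\le G^{(i)}(\alpha)\|v\|
\end{equation}
for every tangent vector $v$ at $a_i$, and \eqref{desc2} follows.
\end{proof}

\subsection{The algorithm}

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $(\F_k)$ be the filtration they generate. The steps are deterministic and always satisfy
\begin{equation}\label{steps}
0<\gamma_k<1,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty .
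\end{equation}

\begin{algorithm}[CLRQ, \cite{LBP}]
Start from $\alpha(0)\in M^n$. At time $k$, let $i$ be the index such that $X_{k+1}\in C_i(\alpha(k))$, called the winner. Set
\[
a_i(k+1)=\exp_{a_i(k)}\big(\gamma_{k+1}\ve{a_i(k)X_{k+1}}\big),
\]
and leave the other centers where they are.
\end{algorithm}

We write $F_k=F(\alpha(k))$ and $G_k=G(\alpha(k))$. The statements on the gradient use the following condition.
\begin{itemize}
\item[(R)] Either the steps are nonincreasing, or $M$ is a Riemannian manifold, $\mu$ has a density and the initial centers are pairwise distinct.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $M$ have curvature at least $-\kappa^2$, let $\mu$ have a finite second moment, and let $\alpha(0)$ be arbitrary. Assume one of the following:
\begin{itemize}
\item[(a)] $\limsup_k k\gamma_k\le n$;
\item[(b)] $\kappa=0$;
\item[(c)] there is a continuous $\mu$-integrable function $V\ge0$, convex along geodesics, whose sublevel sets are bounded.
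\end{itemize}
Then almost surely $F_k$ converges to a finite limit and $\sum_k\gamma_{k+1}G_k^2<\infty$. Under {\rm(R)}, we also have $G_k\to0$ almost surely.
\end{theorem}

\begin{remark}
The constant $n$ comes from a comparison of two speeds. Negative curvature can only be exploited if the distance from the centers to the data is at least of order $k$. On the other hand, a step multiplies the distance of one center by at most about $1+\gamma_k$. With $\gamma_k\sim c/k$, the product of the $n$ distances therefore grows at most like $k^{c+o(1)}$.
\end{remark}

Theorem \ref{thm:main} is the combination of Propositions \ref{prop:dich}, \ref{prop:stab} and \ref{prop:grad} below. With $i$ the winner at time $k$, put
\[
\ell_{k+1}=d(a_i(k),X_{k+1}),\qquad
\xi_{k+1}=\int_{C_i(\alpha(k))}\langle\ve{a_i(k)X_{k+1}},\ve{a_i(k)y}\rangle\,\mu(dy).
\]
Then $\E[\ell_{k+1}^2\mid\F_k]=F_k$ and $\E[\xi_{k+1}\mid\F_k]=G_k^2$, and $|\xi_{k+1}|\le G_k\ell_{k+1}$ by \eqref{cs}. Inequality \eqref{desc1} yields
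\begin{align}
F_{k+1}&\le F_k-2\gamma_{k+1}\xi_{k+1}+(1+\kappa\sqrt{F_k})\gamma_{k+1}^2\ell_{k+1}^2,\label{path}\\
\E[F_{k+1}\mid\F_k]&\le\big(1+(1+\kappa\sqrt{F_k})\gamma_{k+1}^2\big)F_k-2\gamma_{k+1}G_k^2 .\label{mean}
\end{align}

\subsection{Stability}

We first show that an unbounded distortion must grow at a definite speed. Let $\Sigma_k=\sum_{j>k}\gamma_j^2$.

\begin{proposition}\label{prop:dich}
Almost surely on $\{\sup F_k<\infty\}$, $F_k$ converges and $\sum\gamma_{k+1}G_k^2<\infty$. Almost surely on $\mathcal E=\{\sup F_k=\infty\}$,
\begin{equation}\label{speed}
\liminf_k\ \kappa\,\Sigma_k\sqrt{F_k}\ge\log2 .
\end{equation}
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{mean} and the Robbins--Siegmund theorem. For the second, condition on $\F_k$ and put $\bar F=4F_k+1$. By \eqref{mean}, the process
\[
F_m\exp\Big(-\big(1+\kappa\sqrt{\bar F}\big)\sum_{k<j\le m}\gamma_j^2\Big),\qquad m\ge k,
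\]
stopped when $F_m$ first exceeds $\bar F$, is a nonnegative supermartingale. The maximal inequality gives
\[
\Pp(\mathcal E\mid\F_k)\le\tfrac14\exp\big((1+\kappa+2\kappa\sqrt{F_k})\Sigma_k\big).
\]
By L\'evy's zero-one law the left side tends to $1$ on $\mathcal E$. Since $\Sigma_k\to0$, we obtain \eqref{speed}.
\end{proof}

\begin{proposition}\label{prop:stab}
Under each of the assumptions {\rm(a)}, {\rm(b)}, {\rm(c)}, we have $\Pp(\mathcal E)=0$.
\end{proposition}

\begin{proof}
Case (b) is immediate from \eqref{speed}, so let $\kappa>0$. On $\mathcal E$ we then have $F_k\to\infty$, and every center leaves every bounded set.

In case (c), the sum $V_k=\sum_iV(a_i(k))$ satisfies
\[
\E[V_{k+1}\mid\F_k]\le V_k+\gamma_{k+1}\Big(\int V\,d\mu-\min_iV(a_i(k))\Big).
\]
On $\mathcal E$ the parenthesis tends to $-\infty$. The Robbins--Siegmund theorem, with $b_k$ and $c_k$ the positive and negative parts of the last term, would then give $\sum\gamma_k<\infty$. Hence $\Pp(\mathcal E)=0$.

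In case (a), define
\begin{equation}\label{W}
\phi(a)=1+\int d(a,y)\,\mu(dy),\qquad W_k=\sum_i\log\phi(a_i(k)).
\end{equation}
We have $\phi\in L^2(\mu)$ and $|d(a,x)-\phi(a)|\le\phi(x)$, so that $\sqrt{F_k}\le\phi(a_i(k))+\|\phi\|_{L^2(\mu)}$ for each $i$. Put $\delta=1/(2\kappa n^2)$. Since $\Sigma_k\le(n^2+o(1))/k$, \eqref{speed} shows that on $\mathcal E$
\begin{equation}\label{linear}
\min_i\phi(a_i(k))\ge\delta k\quad\text{for all large }k .
\end{equation}

Suppose that a center moves a distance $s$ from $a$ towards $x$, and reaches $a'$. Its distance to any point $y$ increases by at most $s$. If $d(x,y)\le s/2$ it does not increase at all, because
\[
d(a',y)\le d(a,x)-s+d(x,y)\le d(a,y)-s+2d(x,y).
\]
Therefore $\phi(a')\le\phi(a)+s\big(1-\mu(\bar B(x,s/2))\big)$. At a time $k$ where \eqref{linear} holds, the length $s=\gamma_{k+1}d(a,x)$ is at least $\delta/4$ provided that $k\gamma_{k+1}\ge1/2$ and $\phi(x)\le\delta k/2$. At such a time we thus have $W_{k+1}-W_k\le J_k(X_{k+1})$, where
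\[
J_k(x)=\gamma_{k+1}\Big(1+\frac{\phi(x)}{\delta k}\Big)\Big(1-\mu\big(\bar B(x,\delta/8)\big)\one_{\{k\gamma_{k+1}\ge1/2,\ \phi(x)\le\delta k/2\}}\Big).
\]
By separability, $\pi_0=\int\mu(\bar B(x,\delta/8))\mu(dx)$ is positive. Hence
\[
\limsup_k\ k\,\E J_k(X_{k+1})\le n':=\max\{1/2,\ n(1-\pi_0)\}<n .
\]
The variables $J_k(X_{k+1})$ are independent with variances $O(\gamma_{k+1}^2)$, so their centered series converges almost surely. On $\mathcal E$ we get $W_k\le(n'+o(1))\log k$, whereas $W_k\ge n\log(\delta k)$ by \eqref{linear}. Hence $\Pp(\mathcal E)=0$.
\end{proof}

\subsection{Convergence of the gradient}

\begin{proposition}\label{prop:grad}
Under {\rm(R)}, $G_k\to0$ almost surely on $\{\sup F_k<\infty\}$.
\end{proposition}

As in \cite{DMS}, we show that a large gradient is followed by a definite amount of descent with probability bounded from below. Here $G$ may be discontinuous, so we cannot argue that it stays large in a neighborhood. Instead we bound it from below, through \eqref{desc2}, by the descent already achieved divided by the displacement.

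\begin{lemma}\label{lem:pers}
Assume that the steps are nonincreasing, and let $0<\eps\le1\le\bar F$. There are $p,\delta>0$ such that for all large $k$, on the event $\{G_k\ge\eps,\ F_k\le\bar F\}$,
\[
\Pp\Big(\sup_{m\ge k}F_m>\bar F\ \text{ or }\ \sum_{m\ge k}\gamma_{m+1}G_m^2>\delta\ \Big|\ \F_k\Big)\ge p .
\]
\end{lemma}

\begin{proof}
We condition on $\F_k$ and shift time so that $k=0$. All steps are then at most $h=\gamma_1$, which is small. Constants $C,C_1,C_2$ depend only on $\eps,\bar F,\kappa$. Put $\lambda=1+\kappa\sqrt{\bar F}$ and
\begin{gather*}
S_m=\sum_{j=1}^m\gamma_jG_{j-1}^2,\qquad Q_m=\sum_{j=1}^m\gamma_j^2\ell_j^2,\qquad R_m=d(\alpha(0),\alpha(m)),\\
Y_m=\sum_{j=1}^m\gamma_j(G_{j-1}^2-\xi_j)\one_{\{F_{j-1}\le\bar F\}},\qquad \omega_m=(\eps^2h/S_m)^{1/3}.
\end{gather*}
The sequence $S$ is predictable. Since $S_1\ge\eps^2h$, we have $\omega_m\le1$ for $m\ge1$.

\emph{The noise.} The martingale $Y$ satisfies $\langle Y\rangle_m\le\bar FhS_m$. By \eqref{DS}, it reaches $aS_m+bh$ at some time $m$ with probability at most $(1+ab/\bar F)^{-1}$. Define $p$ by
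\[
4p=1-\big(1+\eps^2/(16\bar F)\big)^{-1}.
\]
We use this bound with $(a,b)=(1/4,\eps^2/4)$, and with $(a,b)=(2^{-i},4^i\bar F/p)$ for every $i\ge1$. With probability at least $3p$, none of these lines is reached. On that event, choosing $i$ with $1/\omega_m<2^i\le2/\omega_m$, we find that for all $m\ge1$
\begin{equation}\label{noise}
Y_m\le S_m\min\{1/2,\ C_1\omega_m\}.
\end{equation}

\emph{A stopping time.} Let $K\ge1/\eps$ be a constant to be chosen, and $\delta=1/(4\lambda K^2)$. Let $\nu$ be the first time $m\ge1$ at which one of the following fails:
\[
\text{(i) }F_m\le\bar F\text{ and }S_m\le\delta;\qquad
\text{(ii) \eqref{noise}};\qquad
\text{(iii) }R_m\le KS_m;\qquad
\text{(iv) }\lambda Q_m\le\omega_mS_m/4 .
\]
Let $1\le m<\nu$. Summing \eqref{path}, and applying \eqref{desc2} with $\alpha=\alpha(m)$ and $\alpha'=\alpha(0)$, we get
\[
2S_m-2Y_m-\lambda Q_m\le F_0-F_m\le2G_mR_m+\lambda R_m^2 .
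\]
It follows that
\begin{equation}\label{secant}
G_mR_m\ge S_m\Big(1-\min\{1/2,C_1\omega_m\}-\frac{\omega_m}8-\frac{S_m}{8\delta}\Big)\ge\frac{S_m}4 .
\end{equation}
In particular $G_m\ge1/(4K)$ for $0\le m<\nu$. Since $\sum\gamma_j=\infty$, the time $\nu$ is finite. It now suffices to show that (iii) and (iv) each fail at time $\nu$ with probability at most $p$, for then (i) fails with probability at least $p$.

\emph{Condition} (iii). For $1\le m<\nu$ we have $R_m\le K\delta\le1$. Write $\Delta_m=S_{m+1}-S_m=\gamma_{m+1}G_m^2$. Lemma \ref{lem:hinge}, with $x$ the initial position of the winner, and \eqref{cs} give
\begin{align*}
\E[R_{m+1}^2\mid\F_m]&\le R_m^2+2\gamma_{m+1}G_mR_m+(1+\kappa)\bar F\gamma_{m+1}^2\\
&\le R_m^2\Big(1+\frac{2\Delta_m}{G_mR_m}+\frac{Ch\Delta_m}{(G_mR_m)^2}\Big)
\le R_m^2\Big(1+\frac{2\Delta_m}{S_m}+\chi_m\Big),
\end{align*}
where $\chi_m=C(\omega_m+S_m/\delta)\Delta_m/S_m$. The last step uses \eqref{secant} and $h/S_m\le\omega_m/\eps^2$. Consequently
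\[
\E\big[R_{m+1}^2/S_{m+1}^2\mid\F_m\big]\le e^{\chi_m}R_m^2/S_m^2 .
\]
Since $\Delta_m\le\bar Fh$, we have $S_{m+1}\le CS_m$, and so
\[
\sum_{1\le m<\nu}\chi_m\le C(\eps^2h)^{1/3}\int_{\eps^2h}^\infty s^{-4/3}ds+C\le C_2,
\]
where $C_2$ does not depend on $K$ or $h$. The process $(R_m/S_m)^2\exp(-\sum_{1\le j<m}\chi_j)$, $m\ge1$, stopped at $\nu$, is a nonnegative supermartingale with initial mean $F_0/G_0^4\le\bar F/\eps^4$. Thus (iii) fails at $\nu$ with probability at most $\bar Fe^{C_2}/(\eps^4K^2)$. We fix $K$ so that this is at most $p$.

\emph{Condition} (iv). For $j\le\nu$ we have $\gamma_j\le16K^2(S_j-S_{j-1})$, and $S_\nu\le\delta+\bar Fh$. Hence
\[
\E\sum_{j\le\nu}\gamma_j^2\ell_j^2S_j^{-2/3}\le48K^2\bar Fh\,(\delta+\bar Fh)^{1/3}.
\]
If (iv) fails at $\nu$, the sum exceeds $(\eps^2h)^{1/3}/(4\lambda)$. By Markov's inequality this has probability $O(h^{2/3})$, which is at most $p$ for small $h$.
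\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grad}]
Suppose first that the steps are nonincreasing. Fix $\eps$ and $\bar F$, and let
\[
\mathcal A_l=\Big\{\sup_{m\ge l}F_m\le\bar F,\ \sum_{m\ge l}\gamma_{m+1}G_m^2\le\delta\Big\}.
\]
These events increase with $l$. By Lemma \ref{lem:pers}, $\Pp(\mathcal A_l\mid\F_k)\le1-p$ on $\{G_k\ge\eps,F_k\le\bar F\}$ for large $k$. L\'evy's zero-one law then shows that on $\mathcal A_l$, $G_k<\eps$ eventually. By Proposition \ref{prop:dich}, the $\mathcal A_l$ cover $\{\sup F_k\le\bar F\}$ up to a null set. We conclude by letting $\eps\to0$ and $\bar F\to\infty$ along sequences.

Suppose now that the second alternative of (R) holds. The centers remain distinct, since a center that moves ends strictly closer to the observation than all the others. On $\{\sup F_k<\infty\}$, the martingale $\sum\gamma_j(\ell_j-\E[\ell_j\mid\F_{j-1}])$ has finite predictable variation and converges. Therefore, uniformly in $m\ge k$,
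\[
d(\alpha(k),\alpha(m))\le\big(\sup_lF_l\big)^{1/2}\sum_{k<j\le m}\gamma_j+o(1).
\]
Let $\eps_k=\sum_{m\ge k}\gamma_{m+1}G_m^2$, which tends to $0$, and let $m(k)$ be the first $m\ge k$ with $G_m^2\le\sqrt{\eps_k}$. Then $\sum_{k<j\le m(k)}\gamma_j\le\sqrt{\eps_k}$. So $d(\alpha(k),\alpha(m(k)))\to0$ and $G_{m(k)}\to0$. Lemma \ref{lem:dens} in the Appendix gives $G_k\to0$.
\end{proof}

\subsection{Manifolds with unbounded curvature}

\begin{theorem}\label{thm:manifold}
Let $M$ be any complete connected Riemannian manifold and let $\mu$ have compact support. The conclusions of Theorem \ref{thm:main} hold almost surely on the event that the centers remain bounded. This event has probability one in each of the following cases:
\begin{itemize}
\item[(i)] a bounded convex set contains $\supp\mu$ and the initial centers;
\item[(ii)] the sectional curvature is at least $-C(1+d(o,\cdot))^{2q}$ for some $C,q\ge0$, and $\limsup k\gamma_k<n/(1+q)$.
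\end{itemize}
\end{theorem}

\begin{remark}
Case (i), with the second alternative of (R), is the setting of \cite{LBP}, for all steps satisfying \eqref{steps} and with no assumption on the injectivity radius.
\end{remark}

\begin{proof}
Let $\supp\mu\subset B(o,R)$. If $M$ is not compact, doubling a large smooth compact domain gives a closed manifold $M'$ containing an isometric copy of $B(o,4R)$; otherwise take $M'=M$. Points of $B(o,R)$ have the same distances and geodesics in $M$ and $M'$. The two algorithms thus coincide as long as the centers stay in $B(o,R)$. Theorem \ref{thm:main}(c) applies to $M'$ with $V=0$, and the first assertion follows by letting $R\to\infty$. Case (i) is clear.

In case (ii), $\ell_{k+1}\le\sqrt{F_k}+2R$, because $x\mapsto\min_id(x,a_i)$ is $1$-Lipschitz. So the centers are bounded whenever $(F_k)$ is. Moreover, the geodesics joining the points of the step at time $k$ to $\supp\mu$ lie within distance $C(1+\sqrt{F_k})$ of $o$. For $y\in\supp\mu$, the Hessian comparison theorem bounds the second derivative of $d(\cdot,y)^2$ along this step, in the barrier sense, by $C(1+F_k)^{(1+q)/2}$. Thus \eqref{mean} holds with this quantity in place of $1+\kappa\sqrt{F_k}$. The proof of Proposition \ref{prop:dich} now gives $\liminf\Sigma_kF_k^{(1+q)/2}>0$ on $\mathcal E$. With $W_k$ as in \eqref{W}, this implies
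\[
W_k\ge\frac n{1+q}\log k-O(1).
\]
But on $\mathcal E$ we also have $W_{k+1}-W_k\le(1+o(1))\gamma_{k+1}$, since $\ell_{k+1}\le\phi(a)+\phi(X_{k+1})$ for the winner $a$. The assumption on the steps forces $\Pp(\mathcal E)=0$.
\end{proof}

\section{Examples}\label{sec:ex}

Assumption (b) covers spheres, Grassmannians and the quadratic Wasserstein space over $\R^d$. Assumption (c) holds on bounded spaces with $V=0$. It holds on Hadamard manifolds with curvature bounded from below with $V=d(o,\cdot)$, and on their products with compact manifolds. In particular it holds on all simply connected symmetric spaces. In all these cases, every nonincreasing sequence satisfying \eqref{steps} gives both conclusions of Theorem \ref{thm:main} for every $\mu$ with a second moment.

This includes the distributions used in the experiments of \cite{LBP}, which lie outside the setting of its convergence result. The uniform and von Mises distributions on the circle and the sphere are not carried by a convex ball. The Gaussian distribution on the hyperbolic plane has unbounded support. The empirical distribution of positive definite covariance matrices used for air traffic has no density, and it is covered here when sampled with replacement.

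\section{Application to the choice of the steps}\label{sec:sharp}

\subsection{Context}

Steps $c/k$ with a large constant $c$, or $k^{-p}$ with $p<1$, are often preferred in stochastic approximation because they forget the initialization faster. We now show that they are not safe on a general manifold.

\begin{theorem}\label{thm:div}
Let $n\ge1$ and $q\ge0$. Let $(\gamma_k)$ be nonincreasing, satisfy \eqref{steps}, and be such that
\[
\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\longrightarrow\beta<\frac{1+q}n .
\]
There exist an integer $N$, a smooth complete metric on $\R^{N+1}$, and $N$ points contained in a convex ball, with the following properties.
\begin{itemize}
\item[(i)] The sectional curvature is bounded in absolute value by $C(1+d(o,\cdot))^{2q}$. If $q=0$, the injectivity radius is bounded from below by a positive constant.
\item[(ii)] Let $\mu$ be uniform on the $N$ points. For every $\eps>0$ and all large $k_0$, there are $n$ distinct initial centers from which CLRQ with steps $(\gamma_k)_{k>k_0}$ satisfies $F_k\to\infty$ with probability at least $1-\eps$.
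\end{itemize}
\end{theorem}

Steps $c/k$ have $\beta=1/c$, and steps $ck^{-p}$ with $1/2<p<1$ have $\beta=0$. Together with Theorem \ref{thm:main}, this gives the threshold.

\begin{corollary}
Let $c>0$. CLRQ with $n$ centers and steps $c/(k+k_0)$ has almost surely convergent distortion and vanishing gradient, for all $k_0\ge c$, all complete manifolds with curvature bounded from below, all distributions with a second moment and all initializations, if and only if $c\le n$.
\end{corollary}

\begin{remark}
In the same way, the constant $n/(1+q)$ in Theorem \ref{thm:manifold} is optimal. As $q$ is arbitrary, no value of $c>0$ is safe on all complete manifolds, so the curvature bound cannot be dropped from Theorem \ref{thm:main}(a).
\end{remark}

The rest of this section proves Theorem \ref{thm:div}. We deform the Euclidean metric without changing the distances $u_1,\dots,u_N$ to the data points $x_1,\dots,x_N$. This is possible because the conditions $|du_j|^2=1$ are linear in the inverse metric. The distortion is then the Euclidean one, but the geodesics are different. Along the geodesic to $x_j$, an auxiliary coordinate $z$ quickly approaches $j$, and there all the distances other than $u_j$ increase for a while. Prescribing the dynamics of minimizing curves in this way is in the spirit of a construction of Ma\~n\'e \cite{Man}.

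We fix the constants
\begin{gather*}
\zeta=\frac{n\beta}{1+q}\in[0,1),\qquad\delta=\frac{1-\zeta}{4(1+q)},\qquad\delta'=\frac{\delta}{2402\,n},\qquad\eta=\frac{\delta'}{200\,n},\\
\Lambda=\frac{64}\eta,\qquad N=\Big\lceil\Big(\frac{16\Lambda}\eta\Big)^2\Big\rceil,\qquad L=\frac{2\Lambda\log(4N)}\eta,\qquad D=\frac{36\Lambda L}\eta .
\end{gather*}
All later constants may depend on these, but not on $k_0$.

\subsection{The geometry of the example}

Let $\one=(1,\dots,1)\in\R^N$, $E=\one^\perp$ and $M=E\times\R^2$, with Euclidean metric $g_0$. The data points are $x_j=(4D(e_j-\one/N),0)$. Define
\[
u_j(p)=|p-x_j|,\qquad t=\frac1N\sum_ju_j,\qquad w=\frac{u-t\one}D\in E .
\]
For $p=(y,y')$ with $y'\ne0$, let $z\in\R/2N\mathbb Z$ be the polar angle of $y'$ multiplied by $N/\pi$. The relations
\[
u_j^2=|y|^2+|y'|^2-8Dy_j+16D^2(1-1/N)
\]
determine $y$ and $|y'|^2$ as polynomials in $(t,w)$, with $y=-tw/4+O(1)$ and $|y'|^2=t^2(1-|w|^2/16)+O(t)$. So for $T_0$ large, $(t,w,z)$ is a system of coordinates on $U=\{t>T_0,\ |w|<2\}$.

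We denote inverse metrics by a star. On $U$ we have $g_0^*(du_j,dz)=0$, $g_0^*(dz,dz)=(N/\pi)^2|y'|^{-2}$, and, by the law of cosines,
\[
g_0^*(du_i,du_j)=1-\frac{D^2\big(32\cdot\one_{\{i\ne j\}}-(w_i-w_j)^2\big)}{2u_iu_j}.
\]
Thus
\begin{equation}\label{euclid}
g_0^*=\partial_t\otimes\partial_t+t^{-2}P,
\end{equation}
where the coefficients of $P$ are smooth functions of $(1/t,w)$ up to $1/t=0$. At $1/t=0$ and for $h\in E$, we have $P(h\cdot du,h\cdot du)=D^2(16|h|^2-\langle h,w\rangle^2)$. So the $(w,z)$ block of $P$ is uniformly positive definite for large $t$.

Choose smooth functions $\rho,\theta,\chi:[0,\infty)\to[0,1]$ as follows:
\begin{itemize}
\item $\rho$ is nonincreasing, equals $1$ on $[0,1/2]$, equals $e^{-1/(1-r)}$ for $r<1$ close to $1$, and vanishes on $[1,\infty)$;
\item $\theta=1$ on $[0,1/4]$ and $\theta=0$ on $[1/2,\infty)$;
\item $\chi=1$ on $[e^{-L},1/4]$ and $\chi=0$ outside $(e^{-L-1},e^{-1})$.
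\end{itemize}
We write $\rho$ for $\rho(|w|)$, and we set $\theta_j=(1-\eta)\theta(|w|)\chi(|z-j|)$ for $1\le j\le N$. At each point at most one $\theta_j$ is nonzero, and in that case $\rho=1$. With $f_i=1-\eta(3-w_i)$ and $v_j=\one-2e_j$, define the $N\times N$ matrices
\[
A^0=ff^{\mathsf T}+\operatorname{diag}(1-f_i^2),\qquad
A=\Big(1-\sum_j\theta_j\Big)A^0+\sum_j\theta_jv_jv_j^{\mathsf T}.
\]
The matrix $A$ has unit diagonal, and $A\ge\eta A^0\ge\eta^2I$. Let $b_j$ be a smooth function on the circle with $b_j(z)=z-j$ on $[1,N]$. Fix $K$ so large that $\left(\begin{smallmatrix}A&b\\ b^{\mathsf T}&K\end{smallmatrix}\right)$ is uniformly positive definite, and define on $U$
\[
g_1^*(du_i,du_j)=A_{ij},\qquad g_1^*(du_j,dz)=t^qb_j(z),\qquad g_1^*(dz,dz)=Kt^{2q}.
\]
Let $\tilde\rho$ be the product of $\rho$ with a smooth cutoff function of $t$ that vanishes for $t\le T_0+1$ and equals $1$ for $t\ge T_0+2$. Our metric $g$ is given by
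\[
g^*=(1-\tilde\rho)g_0^*+\tilde\rho\,g_1^*\ \text{ on }U,\qquad g=g_0\ \text{ elsewhere}.
\]

\begin{lemma}\label{lem:geom}
The metric $g$ is complete, $d(\cdot,x_j)=u_j$, and the unique geodesic from any point to $x_j$ is the integral curve of $-\nabla u_j$. The points $x_j$ lie in a convex ball, and property {\rm(i)} of Theorem \ref{thm:div} holds.
\end{lemma}

\begin{proof}
We have $|du_j|_g=1$ away from $x_j$. So $u_j$ is proper and $1$-Lipschitz, which gives completeness and $d(\cdot,x_j)\ge u_j$. The integral curve of $-\nabla u_j$ has unit speed and reaches $x_j$ in time $u_j$, and any unit speed curve doing so has velocity $-\nabla u_j$. For $T_0$ large, $g$ is Euclidean on the ball of radius $20D$ about the origin. The ball of radius $5D$ is then convex, and it contains the data.

Since $t=d(o,\cdot)+O(1)$, it remains to examine points $p$ where $t$ is large. If $|w(p)|>3/2$, then $g=g_0$ on the unit ball around $p$, because $|dw|_{g_0}=O(1/t)$. Suppose $|w(p)|\le3/2$. By \eqref{euclid} and the choice of $K$, the quadratic form $t^{-2q}g^*$ at $p$ is uniformly comparable to $\lambda_t^2\partial_t^2+\lambda_w^2|\partial_w|^2+\lambda_z^2\partial_z^2$, where
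\[
\lambda_t=t^{-q},\qquad\lambda_w=t^{-q}(\rho+t^{-2})^{1/2},\qquad\lambda_z=(\rho+t^{-2-2q})^{1/2}
\]
are evaluated at $p$. Center the coordinates $t,w,z$ at $p$ and divide them by $\lambda_t,\lambda_w,\lambda_z$ respectively. In this chart, the coefficients of $t(p)^{-2q}g^*$ are sums of products of bounded constants, powers of $t/t(p)$, smooth functions of $(1/t,w,z)$, and the function $\rho/\lambda_z^2$.

All these functions have bounded derivatives of each order on a ball of fixed radius, uniformly in $p$. For $\rho/\lambda_z^2$, this follows from $\lambda_w\le\lambda_z$ and from $|\partial_w\rho|\le C\sqrt\rho$, which holds for every nonnegative function with bounded second derivatives. The coefficient matrix is uniformly positive definite at the center, hence on a smaller ball of fixed radius. Therefore $t(p)^{2q}g$ has bounded curvature at $p$ and injectivity radius at $p$ bounded from below, uniformly in $p$. This is (i).
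\end{proof}

\subsection{Estimating the effect of one step}

To control the approach to the boundary $|w|=1$, where the deformation fades out, define
\[
\psi=\Lambda D\int_0^{|w|}\frac{r\,dr}{\rho(r)},\qquad\Phi=t-\psi,\qquad
\Omega=\{|w|<1,\ 1\le z\le N,\ \Phi\ge T\},
\]
where $T\ge T_0+2$ is a large constant.

\begin{lemma}\label{lem:step}
For $T$ large, there are functions $r_j\ge0$ on $\Omega$ with $\frac1N\sum_jr_j\le\eta L$ and the following property. Let $p\in\Omega$ with $\Phi(p)>T+9\Lambda L$, let $s\in[L,3L]$, and let $p'$ be the point at distance $s\,t(p)^{-q}$ from $p$ on the geodesic to $x_j$. Then the segment from $p$ to $p'$ lies in $\Omega$. Along it, $\Phi$ is $3\Lambda$-Lipschitz, and $t+\psi/1200$ is nonincreasing wherever $|w|\ge1/2$. Moreover
\begin{align}
t(p)^q\big(t(p')-t(p)\big)&\le2L-s+30\eta L,\label{up}\\
t(p)^q\big(\Phi(p')-\Phi(p)\big)&\ge2L-s-30\eta L-r_j(p).\label{low}
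\end{align}
\end{lemma}

\begin{proof}
Dots denote derivatives with respect to arc length. In $\Omega$, Lemma \ref{lem:geom}, \eqref{euclid} and $\langle w,\one\rangle=0$ give
\begin{gather*}
\dot u=-(1-\rho)\one-\rho Ae_j+O(t^{-2}),\qquad\dot z=-\rho\,t^q(z-j),\\
\dot\psi=\frac\Lambda\rho\langle w,\dot u\rangle=-\Lambda\langle w,Ae_j\rangle+O(\rho^{-1}t^{-2}).
\end{gather*}
As $|w|\to1$ we have $\psi\sim\Lambda D(1-|w|)^2/\rho$, so $\rho^{-1}\le C(1+\psi)^{3/2}$. In $\Omega$ we have $\psi\le t$, hence $\rho^{-1}t^{-2}\le CT^{-1/2}$. For $T$ large, the remainders in $\dot t$ and $\dot\psi$ are therefore at most $\eta$ in absolute value.

\emph{Pointwise bounds.} Each $u_i$ is $1$-Lipschitz, so $|\dot t|\le1$ and $|\dot w_j|\le2/D$. For $|w|<1$, the entries of $A^0$ lie in $[1-8\eta,1]$, and
\[
\langle w,A^0e_j\rangle=\eta f_j|w|^2+(1-f_j^2)w_j\in[-9\eta,9\eta],\qquad
|\langle w,v_iv_i^{\mathsf T}e_j\rangle|=2|w_i| .
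\]
Thus $|\dot\Phi|\le3\Lambda$. The segment has length at most $3L$, the coordinate $z$ moves towards $j$, and $\psi\to\infty$ as $|w|\to1$. So the segment stays in $\Omega$.

Where all the $\theta_i$ vanish, in particular where $|w|\ge1/2$, we have
\begin{equation}\label{off}
\dot t\le-1+9\eta,\qquad\dot\psi\le9\eta\Lambda+\eta\le600 .
\end{equation}
This proves the assertion on $t+\psi/1200$. Where $\theta_i=0$ for all $i\ne j$, we have $Ae_j=(1-\theta_j)A^0e_j-\theta_jv_j$. Using $2/N\le\eta$ and $f_j\ge1/2$, we get there
\[
\dot t\ge-1+2\theta_j-2\eta,\qquad-\dot\psi\ge32(1-\theta_j)|w|^2-2\Lambda|w_j|-\eta .
\]
Consequently, at such points,
\begin{equation}\label{on}
\dot\Phi\ge\pm1-5\eta-2\Lambda|w_j|,
\end{equation}
with the plus sign if $|w|\ge1/4$ or $e^{-L}\le|z-j|\le1/4$, and the minus sign otherwise.

\emph{Integration.} Let $\tau\in[0,s]$ be the arc length multiplied by $t(p)^q$. The left sides of \eqref{up} and \eqref{low} are $\int_0^s\dot t\,d\tau$ and $\int_0^s\dot\Phi\,d\tau$. In the time $\tau$, the quantity $|z-j|$ decays at the exponential rate $\rho\,(t/t(p))^q$. For $T$ large, $(t/t(p))^q$ is within $1/(4L)$ of $1$.

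Call $\tau$ a transit time if $|w|<1/2$ and $|z-j|>1/4$. Since $\rho=1$ at such times, they have total measure at most $2\log(4N)=\eta L/\Lambda$. At all other times, $\theta_i=0$ for $i\ne j$. Similarly, the times at which $\theta_j>0$ have measure at most $L+1$. By \eqref{off},
\[
\int_0^s\dot t\,d\tau\le(-1+9\eta)s+2(L+1+\eta L/\Lambda),
\]
which gives \eqref{up}.

Suppose that $|z(p)-j|\ge1/2$. Then $|z-j|\ge\frac12e^{3/4-L}\ge e^{-L}$ for $\tau\le L-1$. So \eqref{on} holds with the plus sign at all non-transit times in $[0,L-1]$. At transit times we use $\dot\Phi\ge1-4\Lambda$. This gives
\begin{align*}
\int_0^s\dot\Phi\,d\tau&\ge2(L-1)-s-4\eta L-5\eta s-2\Lambda s\big(|w_j(p)|+6L/D\big)\\
&\ge2L-s-30\eta L-6\Lambda L|w_j(p)| .
\end{align*}
If $|z(p)-j|<1/2$, which happens for at most one $j$, we use $\int_0^s\dot\Phi\,d\tau\ge-9\Lambda L\ge2L-s-10\Lambda L$. So \eqref{low} holds with
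\[
r_j=6\Lambda L|w_j|+10\Lambda L\one_{\{|z-j|<1/2\}} .
\]
Finally $\frac1N\sum_jr_j\le16\Lambda L/\sqrt N\le\eta L$, because $|w|<1$.
\end{proof}

\subsection{Analysis of the trajectories}

We show that the centers follow a deterministic height $H_k$ that tends to infinity. The upper bound \eqref{up} prevents them from overtaking it, and the lower bound \eqref{low} makes it unlikely that they fall behind.

\begin{proof}[Proof of Theorem \ref{thm:div}]
In view of Lemma \ref{lem:geom}, only (ii) remains. Set
\[
\sigma=\frac{2L}{1+\zeta}+31\eta L,\qquad H_k=\Big(\frac\sigma{\gamma_{k+1}}\Big)^{1/(1+q)} .
\]
The sequence $H_k$ is nondecreasing and tends to infinity, and
\begin{equation}\label{H}
nH_k^q(H_{k+1}-H_k)\to\zeta\sigma,\qquad31\eta L\le(1+\zeta)\sigma-2L\le62\eta L .
\end{equation}
We index time from $k_0$, and we start from $n$ distinct points with $t=H_{k_0}-1$, $w=0$ and $z\in[1,N]$. Terms $o(1)$ tend to zero as $k_0\to\infty$, uniformly in $k\ge k_0$ and in the trajectory. Put
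\[
m_k=\min_it(a_i(k)),\qquad Z_k=\sum_i\big(H_k-\Phi(a_i(k))\big),\qquad\nu=\inf\{k\ge k_0:\ Z_k>\delta H_k\}.
\]
Suppose that the centers are in $\Omega$ and that $m_k$ is comparable to $H_k$. Since $|u_j-t|<D$ on $\Omega$, the winner has $t\le m_k+2D$. Its step has length $st^{-q}$, with
\begin{equation}\label{s}
s=\gamma_{k+1}u_jt^q=\sigma(m_k/H_k)^{1+q}+o(1).
\end{equation}

\emph{Deterministic bounds.} Let $C_0=n(2D+3L)+3L$. We claim that for $k_0$ large, Lemma \ref{lem:step} applies to the step taken at each time $k<\nu$, and that for $k\le\nu$
\begin{gather}
\max_it(a_i(k))\le H_k+C_0,\label{ceiling}\\
H_k-\min_i\Phi(a_i(k))-C\le Z_k\le1201\,n(H_k-m_k)+C .\label{Z}
\end{gather}
We argue by induction, and assume the claim at all times before $k\le\nu$.

Write $y_i(l)=t(a_i(l))-H_l$. If $l<k$ and all the $y_i(l)$ are nonnegative, then $m_l=H_l+O(1)$ and $s=\sigma+o(1)$. By \eqref{up} and \eqref{H},
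\[
H_l^q\sum_i\big(y_i(l+1)-y_i(l)\big)\le2L-(1+\zeta)\sigma+30\eta L+o(1)<0 .
\]
Let $Y$ be the largest of the $y_i(l)$ with $l\le k$. Suppose that $Y>0$, and let $l$ be the first time it is attained. It is attained by the center that has just moved, so
\[
\sum_iy_i(l)\ge n(Y-2D-3L).
\]
Let $l'\le l$ be the last time at which some $y_i$ is negative. At time $l'$ the sum of the $y_i$ is at most $(n-1)Y$. It gains at most $3L$ in the next step, and does not increase from then until time $l$. So $\sum_iy_i(l)\le(n-1)Y+3L$. Comparing the two bounds gives $Y\le C_0$, which is \eqref{ceiling}.

Along the path of a center up to time $k$, the function $t+\psi/1200$ is at most $H_k+C$ when $|w|\le1/2$, and is nonincreasing when $|w|\ge1/2$. So it is always at most $H_k+C$. Together with \eqref{ceiling}, this gives
\[
-C_0\le H_k-\Phi(a_i(k))\le1201\big(H_k-t(a_i(k))\big)+C,
\]
and \eqref{Z} follows by summation. If $k<\nu$, then by \eqref{Z} every center satisfies $t\ge\Phi\ge(1-\delta)H_k-C>T+9\Lambda L$. Moreover
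\[
\sigma(1-\delta)^{1+q}\ge\frac{3+\zeta}4\cdot\frac{2L}{1+\zeta}>L,\qquad\sigma<3L,
\]
so \eqref{s} and \eqref{ceiling} give $s\in[L,3L]$. This completes the induction.

\emph{The drift.} Let $k<\nu$ be such that $Z_k\ge\delta H_k/2$. By \eqref{Z}, $m_k\le(1-\delta')H_k+C$. So $s\le(1-\delta')\sigma+o(1)$ whichever center wins. By \eqref{H} and $\sigma\ge L$,
\[
2L-s-30\eta L\ge\zeta\sigma+\delta'L-92\eta L-o(1)>0 .
\]
The winner also satisfies $1\le(H_k/t)^q\le2$. In \eqref{low} we bound its term $r_j$ by $\sum_ir_j(a_i(k))$, whose mean over $j$ is at most $n\eta L$. Using \eqref{H} again, we obtain
\[
H_k^q\,\E[Z_{k+1}-Z_k\mid\F_k]\le-\delta'L+(92+2n)\eta L+o(1)\le-\delta'L/2 .
\]
For all $k<\nu$ we also have $H_k^q|Z_{k+1}-Z_k|\le C$. Since $e^x\le1+x+x^2$ for $|x|\le1$, there is a constant $\vartheta>0$ such that
\[
\E[e^{\vartheta Z_{k+1}}\mid\F_k]\le e^{\vartheta Z_k}\quad\text{on }\{k<\nu,\ Z_k\ge\delta H_k/2\}.
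\]

\emph{Conclusion.} We finish with a classical drift argument \cite{Haj}. Note that $Z_{k_0}=n$. If $\nu<\infty$, let $k-1$ be the last time before $\nu$ at which $Z_{k-1}<\delta H_{k-1}/2$. Then $Z_k\le\delta H_k/2+C$, we have $Z_l\ge\delta H_l/2$ for $k\le l<\nu$, and $Z_\nu>\delta H_k$. For each fixed $k$, optional stopping bounds the probability of this by $\exp(-\vartheta(\delta H_k/2-C))$. Hence
\[
\Pp(\nu<\infty)\le C\sum_{k>k_0}e^{-\vartheta\delta H_k/2}\le C\sum_{k>k_0}\gamma_{k+1}^2,
\]
which is at most $\eps$ for large $k_0$. On $\{\nu=\infty\}$ we have $m_k\ge(1-\delta)H_k-C$, and therefore $F_k\to\infty$.
\end{proof}

\section{Conclusion}

Under a lower curvature bound, CLRQ with steps $c/(k+k_0)$ converges for all data and all initializations exactly when $c$ does not exceed the number of centers. Larger steps can be used when the curvature is nonnegative or when the space carries a suitable convex function, as spaces of covariance matrices do. As in \cite{LBP}, convergence refers to the distortion and its gradient: we do not claim that the centers have a limit, nor that the limiting distortion is minimal. Our divergent examples use a finitely supported measure, a high dimension and a distant initialization. We do not know whether divergence can occur for a density or on a surface, nor what happens at the critical value $c=n/(1+q)$ when $q>0$.

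\section*{Appendix}

The first lemma is a slightly weaker form of \cite[Lemma 5]{ZS}.

\begin{lemma}\label{lem:hinge}
For any geodesics from $a$ to $b$ and from $a$ to $x$,
\[
d(b,x)^2\le d(a,x)^2-2\langle\ve{ab},\ve{ax}\rangle+\big(1+\kappa\,d(a,x)\big)d(a,b)^2 .
\]
\end{lemma}

\begin{proof}
By hinge comparison we may work in the model plane. For $\kappa=0$ this is the law of cosines. Otherwise we rescale to $\kappa=1$, and assume by continuity that the three points are not aligned. Let $h(s)$ be the distance to $x$ along the unit speed geodesic from $a$ to $b$. Then
\[
(h^2/2)''=h'^2+(1-h'^2)h\coth h\le1+(1-h'^2)h .
\]
By the law of sines, $(1-h'^2)\sinh^2h$ is constant, hence at most $\sinh^2h(0)$. As $r/\sinh^2r$ is decreasing, we get $(1-h'^2)h\le h(0)$ when $h\ge h(0)$. The same bound is trivial when $h\le h(0)$. It remains to integrate twice.
\end{proof}

The second lemma is a form of the Lang--Schroeder--Sturm inequality, see \cite[Section 3]{Yok}. On a manifold it is the Cauchy--Schwarz inequality.

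\begin{lemma}\label{lem:cs}
Let $Y,Y'$ be independent and identically distributed tangent vectors at $a$, with $\E\|Y\|^2<\infty$. Then $\E\langle Y,Y'\rangle\ge0$, and $|\E\langle v,Y\rangle|\le\|v\|(\E\langle Y,Y'\rangle)^{1/2}$ for every tangent vector $v$ at $a$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_m$ be independent copies of $Y$, and $\tau\ge0$. We claim that
\[
\tau^2\|v\|^2\pm\frac{2\tau}m\sum_i\langle v,Y_i\rangle+\frac1{m^2}\sum_{i,j}\langle Y_i,Y_j\rangle\ge0 .
\]
With the plus sign this is \eqref{LS}. For the minus sign, let $p=\exp_a(\eps\tau v)$ and $y_i=\exp_a(\eps Y_i)$. By \eqref{LS} at $p$ and Lemma \ref{lem:hinge},
\[
0\le2\sum_{i,j}\langle\ve{py_i},\ve{py_j}\rangle\le\sum_{i,j}\big(d(p,y_i)^2+d(p,y_j)^2-d(y_i,y_j)^2\big)+O(\eps^3).
\]
Dividing by $2m^2\eps^2$ and using \eqref{cone} proves the claim. Taking expectations and letting $m\to\infty$, we find that $\tau^2\|v\|^2+2\tau\E\langle v,Y\rangle+\E\langle Y,Y'\rangle\ge0$ for all real $\tau$. Both assertions follow.
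\end{proof}

\begin{lemma}\label{lem:dens}
Let $M$ be a complete Riemannian manifold, and let $\mu$ have a density and a second moment. Let $\alpha^l=(a_i^l)$ and $\beta^l=(b_i^l)$ be sequences in $M^n$, each $\beta^l$ having distinct centers. If $F(\beta^l)$ is bounded, $d(\alpha^l,\beta^l)\to0$ and $G(\beta^l)\to0$, then $G(\alpha^l)\to0$.
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence on which each $b_i^l$ converges or tends to infinity. At least one converges, since $F(\beta^l)$ is bounded. For both sequences, the distance from $x$ to its nearest center is thus at most $C+d(o,x)$, which allows dominated convergence below. In particular, centers tending to infinity contribute nothing to $G$ in the limit.

Cut loci are null sets. So are bisectors of distinct points $b,b'$: away from the cut loci, $d(b,\cdot)-d(b',\cdot)$ is smooth with nonzero gradient at its zeros. Let $b$ be one of the limits, $I$ the set of indices converging to it, and $\mathcal C$ its cell in the Voronoi diagram of the distinct limits. If $\mu(\mathcal C)=0$, the indices in $I$ contribute nothing in the limit. If $I=\{i\}$, then $G^{(i)}(\alpha^l)$ and $G^{(i)}(\beta^l)$ both tend to $\|\int_{\mathcal C}\ve{bx}\,\mu(dx)\|$, which is therefore zero.

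It remains to exclude the case $|I|\ge2$ and $\mu(\mathcal C)>0$. In normal coordinates at $b$, write $b_i^l=c^l+\eps_lv_i^l$ for $i\in I$, with $\eps_l>0$, $\sum_iv_i^l=0$ and $\sum_i|v_i^l|^2=1$. We may assume that $v_i^l\to v_i$. For $x$ outside the cut locus of $b$,
\[
d(x,b_i^l)^2=d(x,c^l)^2-2\eps_l\langle\ve{bx},v_i\rangle+o(\eps_l).
\]
So for almost every $x\in\mathcal C$, the nearest center eventually has an index that maximizes $\langle\ve{bx},v_i\rangle$. Hence, in these coordinates,
\[
\sum_{i\in I}\Big\langle\int_{C_i(\beta^l)}\ve{b_i^lx}\,\mu(dx),\ v_i\Big\rangle\longrightarrow\int_{\mathcal C}\max_{i\in I}\langle\ve{bx},v_i\rangle\,\mu(dx).
\]
The left side tends to zero, because $G(\beta^l)\to0$. Since $\sum_iv_i=0$, the integrand on the right is nonnegative, and it vanishes only if $\ve{bx}$ is orthogonal to all the $v_i$. These are not all zero, so this happens only on a null set. The right side is thus positive, a contradiction.
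\end{proof}

\end{document}
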